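\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithmicx,algpseudocode}
\usepackage[ruled]{algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\qed}{\hfill$\square$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Spectrum Auctions in HetNets: A Near-Linear-Time Truthful Scheme and a Tight Truthful-in-Expectation Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In-band relays extend the coverage of a cell, but they compete with other users for resource blocks and need further blocks held in reserve. For identical blocks, Zhang, Li and Wu gave a truthful auction whose welfare guarantee is below $1/e$. We strengthen this result in two ways. For identical blocks and $n$ integer bids with private demands and values, we give a deterministic truthful $(1-\epsilon)$-approximation that runs in $\tilde O(n\epsilon^{-5/2})$ time, including all exact payments. For heterogeneous blocks, public demands and private additive values, we give a truthful-in-expectation auction with ratio $1-\kappa/e-\epsilon$, where $\kappa\in[0,1]$ measures the heterogeneity of the blocks. It runs in expected polynomial time for each fixed $\epsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, the constant $1-\kappa/e$ cannot be improved, even if incentives are ignored.
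\end{abstract}

\section{Introduction}

Mobile traffic keeps growing, and users at the edge of a cell are the hardest to serve. A heterogeneous network (HetNet) reaches them through relay nodes (RNs), which receive their data from the base station over the air. An in-band relay draws on the same resource blocks (RBs) as ordinary user equipments (UEs). It also needs blocks that the base station leaves silent, so that it can forward the data without interference.

An auction can direct these blocks to the users who gain most from them, provided that the users bid honestly. Zhang, Li and Wu \cite{ZLW} formulated two such auction problems. In the \emph{relaying base station model}, all $N$ blocks are identical. Their main theorem gives a truthful, individually rational auction for this model with welfare ratio
\[
\frac{\delta-2}{\delta e-2}<\frac1e ,
\]
where $\delta$ is $N$ divided by the largest demand. In the \emph{extended HetNet model}, the value of a block depends on the bidder's channel. For this model they prove no ratio, and they assume that channel reports are honest.

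General techniques already improve part of this picture. Knapsack auctions have a truthful fully polynomial-time approximation scheme (FPTAS) \cite{BKV}, which takes cubic time in the number $n$ of bidders with the standard dynamic program. Without relays, the extended model has a $(1-1/e)$-approximation algorithm that does not address incentives \cite{BR}. We go beyond both results.

For identical blocks and integer bids, we design a deterministic truthful auction with ratio $1-\epsilon$ for every $\delta$ (Theorem~\ref{thm:main1}). Both demands and values may be private. The auction finds the winners in $\tilde O(n\epsilon^{-2})$ time and all exact payments in $\tilde O(n\epsilon^{-5/2})$ time. Here $\tilde O$ hides factors polylogarithmic in $n$, $N$, $1/\epsilon$ and the largest allowed bid. We know of no earlier deterministic truthful FPTAS that is near-linear in $n$, even without relays.

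Our main result covers heterogeneous blocks (Theorem~\ref{thm:main2}). Demands are public, and each bidder has a private value for every block. Suppose that a uniformly random bundle of the demanded size gives each bidder, on average, at least a $1-\kappa$ fraction of the value of its best bundle. Every instance satisfies this with $\kappa=1$. For each fixed $\epsilon>0$, we obtain expected welfare at least
\[
\max\{\,1-\kappa,\ 1-\kappa/e-\epsilon\,\}\cdot\OPT
\]
from an auction that is truthful in expectation, runs in expected polynomial time, and does not need to know $\kappa$. The guarantee is thus at least $1-1/e-\epsilon$ on all instances. The constant $1-\kappa/e$ is optimal unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard}).

Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:model} defines the models and proves the hardness bound. The two auctions appear in Sec.~\ref{sec:simple} and Sec.~\ref{sec:extended}. Sec.~\ref{sec:eval} compares the guarantees, and Sec.~\ref{sec:conclusion} lists what remains open.

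\section{Background \& Related Work}
\label{sec:related}

\subsection{Background}
An RB is the unit of spectrum that an LTE scheduler assigns. The amount of data it carries depends on the receiver's channel quality indicator (CQI), which varies across users and frequencies. As in \cite{ZLW}, relays cover disjoint areas and can therefore share one pool of reserved blocks.

\subsection{Related work}
Lehmann \emph{et al.} \cite{LOS} derive truthfulness for single-minded bidders from monotonicity and critical payments. Briest \emph{et al.} \cite{BKV} obtain a monotone FPTAS by exactly solving several rescaled knapsack instances. Chekuri and Gamzu \cite{CG} identify loser-independence, a property that our scoring rule also exploits. Kothari \emph{et al.} \cite{KPS} share work among payment computations, as we do, in an approximately truthful auction. Without incentives, knapsack can be approximated in $\tilde O(n+\epsilon^{-2})$ time \cite{CLMZ,Mao}, and the problem has recently been reduced to $(\min,+)$-convolution \cite{CLMZ26}. Our first auction uses the familiar device of merging rounded tables along a tree; see Chan \cite{Chan}. We turn it into a truthful rule and extend it to the relay reserve and to payments.

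Without relays, the extended model is a case of the seminar assignment problem. Bar-Noy and Rabanca \cite{BR} give a $(1-1/e)$-approximation for that problem and a matching reduction from maximum coverage. Our hardness proof adapts their reduction. Ratios of the form $1-c/e$ are known for submodular functions of curvature $c$ \cite{SVW}, though our parameter is different.

Our second auction is maximal in distributional range \cite{DD}. It builds on Lavi and Swamy \cite{LS}, who scale a linear programming (LP) solution and decompose it by the method of Carr and Vempala \cite{CV}. Their framework requires a packing problem, and exact demands violate this requirement. Fadaei and Bichler \cite{FB} obtain ratio $1-1/e-\epsilon$ with approximate truthfulness in expectation for generalized assignment, where a bidder may be left with part of its bundle. We borrow the probabilities $1-e^{-y}$ from Poisson rounding \cite{DRY,FB}, fair contention resolution from \cite{FV}, and the enumeration of a few large bidders from \cite{DN}. The new step is to move the LP solution toward the uniform assignment, and to prove that the result has an exact decomposition in which every winner's demand is met.

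\section{System Model}
\label{sec:model}

There are $N$ blocks and a set $\mathcal B$ of $n$ bidders. A publicly known subset $\mathcal B_r$ consists of relays. Bidder $i$ demands an integer number $r_i\ge1$ of blocks. Write $r(S)=\sum_{i\in S}r_i$ and
\[
c(S)=r(S)+\max_{i\in S\cap\mathcal B_r}r_i ,
\]
where an empty maximum is $0$. The second term is the \emph{reserve} of $S$. The set $S$ is \emph{feasible} if $c(S)\le N$.

An \emph{allocation} with feasible winner set $S$ is a matrix $a\in\{0,1\}^{n\times N}$ with column sums at most $1$, whose row $i$ sums to $r_i$ if $i\in S$ and to $0$ otherwise. The reserve is taken from the unassigned blocks. These are the constraints of both winner determination problems in \cite{ZLW}. We denote the maximum welfare by $\OPT$.

Utility is value minus payment. An auction is \emph{truthful} if honest bidding maximizes each bidder's utility whatever the others bid. It is \emph{truthful in expectation} if the same holds for expected utility over the auction's coins. It is \emph{individually rational} if an honest bidder has nonnegative utility in every outcome.

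\subsection{The Relaying Base Station Model}
Bidder $i$ has value $v_i\in\{0,1,\dots,V\}$ for receiving at least $r_i$ blocks, and value $0$ otherwise. Both $r_i$ and $v_i$ are private, and all numbers are written in binary. We write $v(S)=\sum_{i\in S}v_i$.

\subsection{Extended HetNet Model}
Demands are public, and we delete any bidder that is infeasible on its own. Bidder $i$ has a private rational value $w_{ik}\ge0$ for each block $k$, and bids all $N$ values. The welfare of $a$ is $\ip wa=\sum_{i,k}w_{ik}a_{ik}$. In \cite{ZLW}, $w_{ik}$ is one private price times a known data rate, which is a special case.

The \emph{heterogeneity} of $w$ is the least $\kappa\in[0,1]$ such that
\begin{equation}
\label{eq:kappa}
\frac{r_i}{N}\sum_k w_{ik}\ \ge\ (1-\kappa)\max_{|A|=r_i}\sum_{k\in A}w_{ik}
\quad\forall i .
\end{equation}
Identical blocks correspond to $w_{ik}=v_i/r_i$ and $\kappa=0$.

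\begin{theorem}
\label{thm:hard}
Fix $\kappa\in(0,1]$, $\zeta>0$ and $\delta_0$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm with expected polynomial running time has expected welfare at least $(1-\kappa/e+\zeta)\OPT$ on all instances of heterogeneity at most $\kappa$. This holds even without relays and with $\delta\ge\delta_0$.
\end{theorem}

\noindent\emph{Proof:}
By slightly decreasing $\kappa$ and $\zeta$, we may take $\kappa$ rational. We use Feige's theorem \cite{Feige} in its form for sets of equal size (see also \cite{DV}). Given $m\ge\delta_0$ and subsets $A_1,\dots,A_n$ of an $N$-element universe, each of size $N/m$, it is NP-hard to distinguish two cases: some $m$ of the sets partition the universe, or any $m$ of them cover at most $(1-1/e+\zeta/2)N$ elements.

Let $r_i=N/m$, so that $\delta=m$. Set $w_{ik}=1$ for $k\in A_i$ and $w_{ik}=1-\kappa$ otherwise. Then (\ref{eq:kappa}) holds, and at most $m$ bidders can win. In the first case $\OPT=N$. In the second case,
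\begin{align*}
\OPT&\le(1-\kappa)N+\kappa(1-1/e+\zeta/2)N\\
&\le(1-\kappa/e+\zeta/2)N .
\end{align*}
In the first case, the assumed algorithm exceeds this bound with probability at least $\zeta/2$. Stopping it after $4/\zeta$ times its expected time bound leaves success probability at least $\zeta/4$, so $\mathrm{NP}=\mathrm{RP}$. \qed

\section{Auction Design for the Relaying BS Model}
\label{sec:simple}

We replace welfare by a score that depends only on the winners' bids and can be maximized exactly. Let $0<\epsilon\le1/10$. Place the bidders at the leaves of a fixed binary tree of height $H=\lceil\log_2n\rceil$. Let $q$ be the least integer with $2^{-q}\le\epsilon/(H+1)$. Let $\Gamma$ consist of the numbers $j2^l\le nV$ with integers $0\le j<2^{q+1}$ and $l\ge0$. Then $|\Gamma|=\tilde O(1/\epsilon)$. Let $\phi(s)$ be the largest element of $\Gamma$ not exceeding $s$. For integers $0\le s\le nV$,
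\begin{equation}
\label{eq:phi}
(1-2^{-q})s\le\phi(s)\le s .
\end{equation}

Given a set $S$, give leaf $i$ the score $\phi(v_i)$ if $i\in S$ and $0$ otherwise. A node whose children have scores $s$ and $s'$ has score $\phi(s+s')$. Let $\Phi(S)$ be the score of the root, and define
\[
\mathrm{key}(S)=\big(\Phi(S),\,-c(S),\,v(S)\big).
\]
Tuples are compared lexicographically.

Fix all bids except that of $i$. Let $M_i^-$ be the largest key of a feasible set without $i$. Let $M_i^+(r,v)$ be the largest key of a feasible set containing $i$ when it bids $(r,v)$, or $-\infty$ if there is none. Define the critical price
\[
\theta_i(r)=\min\{v\in\{0,\dots,V\}:M_i^+(r,v)\ge M_i^-\},
\]
where an empty minimum is $\infty$.

\begin{algorithm}[!htp]
\caption{Auction for Identical Blocks}
\label{alg:one}
\begin{algorithmic}[1]
\State Find a feasible set $S$ of largest key, breaking ties by any deterministic rule.
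\State Give each $i\in S$ its own interval of $r_i$ blocks.
\State Charge each $i\in S$ the price $\theta_i(r_i)$. Losers pay $0$.
\end{algorithmic}
\end{algorithm}

Appendix~\ref{app:time} proves the following time bound.

\begin{theorem}
\label{thm:time}
The winners in Algorithm~\ref{alg:one} can be found in $\tilde O(n\epsilon^{-2})$ time, and all payments in $\tilde O(n\epsilon^{-5/2})$ time.
\end{theorem}

\begin{theorem}
\label{thm:main1}
In the relaying base station model with private demands and private integer values, Algorithm~\ref{alg:one} is deterministic, truthful and individually rational. It has welfare at least $(1-\epsilon)\OPT$ and runs in $\tilde O(n\epsilon^{-5/2})$ time.
\end{theorem}

\noindent\emph{Proof:}
Applying (\ref{eq:phi}) at each of the $H+1$ levels gives
\begin{equation}
\label{eq:score}
(1-\epsilon)v(S)\le\Phi(S)\le v(S)
\end{equation}
for every $S$. The winners maximize $\Phi$, so the ratio follows.

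Raising the value bid by $i$ strictly increases the key of every set containing $i$, because the first component does not fall and the third rises. Other keys do not change. Hence a bid $(r,v)$ wins if $v>\theta_i(r)$ and loses if $v<\theta_i(r)$. Honest bidding therefore yields utility $\max\{0,v_i-\theta_i(r_i)\}\ge0$.

Raising $r$ leaves $\Phi$ unchanged and increases $c$ on sets containing $i$. So $M_i^+$ is nonincreasing in $r$, and $\theta_i$ is nondecreasing. A winning bid with $r\ge r_i$ yields $v_i-\theta_i(r)\le v_i-\theta_i(r_i)$. Every other bid yields at most $0$. This proves truthfulness, and Theorem~\ref{thm:time} gives the running time. \qed

\section{A Truthful Auction for Extended HetNet}
\label{sec:extended}

Scaling an LP solution, as in \cite{LS}, fails in this model. Take one block for each pair of bidders, let $r_i=n-1$, and split each block equally between its two bidders. In a lottery whose mean is $\lambda$ times this solution, a winner must receive all of its $n-1$ blocks. There is then at most one winner, so $\lambda\le2/n$. A winner that loses a contested block needs a replacement, and the target of the decomposition must allow for it.

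Let $U$ be the linear map that replaces every entry of a matrix by the mean of its row. Assume that $1/\epsilon\ge10$ is an integer, and put
\[
\beta=1-1/e,\qquad \eta=\epsilon/10,\qquad K=\big(5/(\eta\epsilon)\big)^3 .
\]
Fix a rational $\alpha\in[(1-2\epsilon)\beta,(1-\epsilon)\beta]$ and define
\[
Ty=\alpha y+(1-\alpha)Uy .
\]

A \emph{plan} is a pair $(G,R)$, with $G\subseteq\mathcal B$ and $R\in\{0,\dots,N\}$, such that $|G|\le K/\epsilon$, every relay in $G$ has demand at most $R$, and
\[
C=N-R-r(G)\ge0 .
\]
A bidder $i\notin G$ is \emph{light} for this plan if $r_i\le C/K$ and, in case $i$ is a relay, $r_i\le R$. Let $L$ be the set of light bidders. The polytope $P(G,R)$ consists of the $n\times N$ matrices $y$ that satisfy the following constraints, where $x_i=\sum_ky_{ik}/r_i$:
\begin{gather*}
x_i=1\ \ (i\in G),\qquad x_i=0\ \ (i\notin G\cup L),\\
0\le y_{ik}\le x_i\le1,\qquad \sum_i y_{ik}\le1,\\
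\sum_{i\in L}r_ix_i\le(1-\epsilon)C .
\end{gather*}
Let $\mathcal P$ be the union of these polytopes. The range of the auction is $\mathcal Z=\mathcal Z_0\cup\mathcal Z_1$, where
\begin{align*}
\mathcal Z_0&=\{Ua: a\text{ is an allocation}\},\\
\mathcal Z_1&=\{(1-\epsilon)Ty: y\in\mathcal P\}.
\end{align*}
It does not depend on the reported values. Below, $w_i$ is $w$ with all rows except row $i$ set to zero, and $w_{-i}=w-w_i$.

\begin{algorithm}[!htp]
\caption{Auction for Heterogeneous Blocks}
\label{alg:two}
\begin{algorithmic}[1]
\State Find $z^*\in\mathcal Z$ maximizing $\ip wz$, breaking ties deterministically and in favor of $\mathcal Z_0$.
\State Draw an allocation $a$ with $\E[a]=z^*$.
\State Compute $\Pi_i=\max_{z\in\mathcal Z}\ip{w_{-i}}z-\ip{w_{-i}}{z^*}$ for all $i$.
\State Charge bidder $i$ the amount $\Pi_i\ip{w_i}a/\ip{w_i}{z^*}$, or $0$ if the denominator is $0$.
\end{algorithmic}
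\end{algorithm}

A linear function can be maximized exactly over $\mathcal Z_1$ by solving one LP for each of at most $(N+1)(n+1)^{K/\epsilon}$ plans. Over $\mathcal Z_0$, it suffices to solve one knapsack problem of capacity $N-R$ for each $R$, omitting the relays with demand above $R$. Dynamic programming does this in polynomial time, since each bid lists $N$ numbers. We next show that the range contains a good point and that line~2 can be carried out.

\begin{lemma}
\label{lem:range}
For every $w\ge0$ and every allocation $a$, some $y\in\mathcal P$ satisfies $\ip w{Ty}\ge(1-\epsilon)\ip w{Ta}$.
\end{lemma}

\noindent\emph{Proof:}
Let $a$ have winner set $S$ and reserve $R$. If $|S|\le K/\epsilon$, then $a\in P(S,R)$. Otherwise, consider the $K/\epsilon$ winners of largest demand. Let $D$ contain the $K$ among them with the smallest contributions $\ip{w_i}{Ta}$, and let $G$ contain the others. Put $S'=S\setminus(G\cup D)$.

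The plan $(G,R)$ has $C\ge r(D)+r(S')$. Each $i\in S'$ has $r_i\le r(D)/K\le C/K$ and is light. Let $y$ equal $a$ on the rows of $G$, $(1-\epsilon)a$ on the rows of $S'$, and $0$ elsewhere. Then $y\in P(G,R)$. Since $T$ acts on each row separately, both $G\cup D$ and $S'$ keep at least a $1-\epsilon$ fraction of their contribution. \qed

The next lemma is the core of the construction. It must allow negative weights, because removing one block from a winner destroys feasibility. The proof is in Appendix~\ref{app:round}.

\begin{lemma}
\label{lem:round}
Let $w$ be a real matrix with entries of any sign. Suppose that $\mu=\max_{y\in\mathcal P}\ip w{Ty}$ is attained at $y\in P(G,R)$. Let $S$ contain each bidder $i$ independently with probability $x_i$. Let $Y$ be the maximum of $\ip wa$ over allocations whose winner set is $G$ or $S$. Then $\E[Y]\ge(1-\eta)\mu$.
\end{lemma}

\begin{lemma}
\label{lem:decomp}
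For fixed $\epsilon$ and rational $z^*\in\mathcal Z$, an allocation with mean exactly $z^*$ can be drawn in expected polynomial time.
\end{lemma}

\noindent\emph{Proof:}
If $z^*=Ua$, permute the columns of $a$ uniformly at random. Now let $z^*\in\mathcal Z_1$. We first construct an oracle that, given any rational matrix $w$, returns an allocation $a$ with
\begin{equation}
\label{eq:oracle}
\ip wa\ge(1-\epsilon)\mu\ge\ip w{z^*},
\end{equation}
where $\mu$ is as in Lemma~\ref{lem:round}. The second inequality holds by the definition of $\mathcal Z_1$.

Compute $\mu$ and a maximizer $y$. We have $\mu\ge0$ because $0\in\mathcal P$. If $\mu=0$, return the empty allocation. If some bidder's best $r_i$ blocks have total weight at least $\mu$, return that bidder alone. Otherwise every allocation has weight at most $n\mu$. In this case, sample $S$ and compute $Y$ by solving at most two transportation problems. Lemma~\ref{lem:round} and $Y\le n\mu$ give
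\[
\Pr[Y\ge(1-\epsilon)\mu]\ge(\epsilon-\eta)/n .
\]
Repeat until this event occurs. The expected number of trials is $O(n/\epsilon)$, and the answer always satisfies (\ref{eq:oracle}).

We finish as in \cite{CV}. Consider the linear system in the unknown $w$ given by
\[
\ip w{z^*-a}\ge1\quad\text{for all allocations }a .
\]
The oracle supplies a violated constraint at every $w$, and each constraint has polynomial encoding length. The ellipsoid method \cite[Ch.~6]{GLS} therefore stops after polynomially many queries of polynomial length, and the constraints returned so far are already infeasible. No hyperplane then strictly separates $z^*$ from the returned allocations, so $z^*$ lies in their convex hull. An LP finds the rational coefficients, from which we sample. \qed

\begin{theorem}
\label{thm:main2}
For every fixed $\epsilon>0$, the extended HetNet model with public demands and private block values has an auction with the following properties.
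\begin{enumerate}
\item It is truthful in expectation and individually rational, and its payments are nonnegative.
\item It runs in expected polynomial time and always outputs a feasible allocation.
\item On every instance of heterogeneity $\kappa$, its expected welfare is at least $\max\{1-\kappa,\,1-\kappa/e-\epsilon\}\,\OPT$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof:}
We analyze Algorithm~\ref{alg:two}. Property 2 follows from Lemma~\ref{lem:decomp} and the discussion before Lemma~\ref{lem:range}.

Since $w$ and all points of $\mathcal Z$ are nonnegative, $0\le\Pi_i\le\ip{w_i}{z^*}$. The payment of $i$ thus lies between $0$ and $\ip{w_i}a$ and has mean $\Pi_i$. If the true values of $i$ are $\tilde w_i$, its expected utility is
\[
\ip{\tilde w_i+w_{-i}}{z^*}-\max_{z\in\mathcal Z}\ip{w_{-i}}z .
\]
Its bid does not affect the second term, and bidding $\tilde w_i$ maximizes the first over $\mathcal Z$. This proves property 1.

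Let $a^*$ be an optimal allocation. By (\ref{eq:kappa}), $\ip w{Ua^*}\ge(1-\kappa)\OPT$, which gives the first bound in property 3. As $1-\alpha\le1/e+2\epsilon$, it also gives
\[
\ip w{Ta^*}\ge(1-\kappa/e-2\epsilon)\OPT .
\]
By Lemma~\ref{lem:range},
\[
\ip w{z^*}\ge(1-\epsilon)^2\ip w{Ta^*}\ge(1-\kappa/e-4\epsilon)\OPT .
\]
Running the algorithm with an accuracy parameter at most $\epsilon/4$ proves property 3. \qed

If every row of $w$ is constant, then $z^*\in\mathcal Z_0$, and the winners and payments are deterministic and coincide with those of the exact Vickrey--Clarke--Groves auction.

\section{Evaluation}
\label{sec:eval}

Our evaluation is analytical, and we report no simulations. Table~\ref{tab:compare} compares the worst-case guarantees. For example, suppose that each bidder's mean block value is at least half of its largest. Then $\kappa\le1/2$, and Theorem~\ref{thm:main2} guarantees a ratio of $0.816-\epsilon$.

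Algorithm~\ref{alg:one} also improves the dependence on $n$ of the payment computation in \cite{ZLW}, from quadratic to near-linear. Algorithm~\ref{alg:two} enumerates $n^{O(\epsilon^{-7})}$ sets $G$. It determines the ratio achievable in polynomial time, but is too slow to serve as a scheduler.

\begin{table}[!htbp]
\caption{Welfare guarantees ($\dagger$: without relays)}
\label{tab:compare}
\centering
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|l|c|c|c|}
\hline
 & Ratio & Truthfulness & Time, fixed $\epsilon$\\
\hline
\multicolumn{4}{|c|}{Identical blocks}\\
\hline
\cite{ZLW} & $<1/e$ & deterministic & $\tilde O(n^2)$\\
\cite{BKV}$^\dagger$ & $1-\epsilon$ & deterministic & $\tilde O(n^3)$, winners\\
Thm.~\ref{thm:main1} & $1-\epsilon$ & deterministic & $\tilde O(n)$\\
\hline
\multicolumn{4}{|c|}{Heterogeneous blocks}\\
\hline
\cite{BR}$^\dagger$ & $1-1/e$ & not addressed & polynomial\\
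Thm.~\ref{thm:main2} & $1-\kappa/e-\epsilon$ & in expectation & expected poly.\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

With identical blocks and integer bids, a deterministic truthful auction can approach the optimum in time near-linear in the number of bidders. With heterogeneous blocks and public demands, the polynomial-time threshold is $1-\kappa/e$ unless $\mathrm{NP}=\mathrm{RP}$, and truthful-in-expectation auctions approach it. We leave open whether the same threshold can be approached deterministically, or with private demands.

\appendices

\section{Proof of Theorem~\ref{thm:time}}
\label{app:time}

\noindent\emph{Proof:}
Call $0$ and the distinct relay demands \emph{stages}. A bidder is \emph{available} at stage $R$ if it is a UE or has demand at most $R$. Put $\ell(S)=(r(S),-v(S))$. The minimum of $\ell(S)+(R,0)$, over the stages at which all of $S$ is available, is $(c(S),-v(S))$. Call a pair \emph{admissible} if its first component is at most $N$. Empty minima are $\infty$.

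For a tree node $\nu$, split the sorted stages into \emph{epochs}: maximal intervals on which the set of available bidders below $\nu$ is constant. A node with $j$ relays below it has at most $j+1$ epochs. There are therefore $\tilde O(n)$ node--epoch pairs. Each epoch of a node lies in a single epoch of each child, and the epochs of the root are single stages.

\emph{Winners.}
For $s\in\Gamma$, let $I_{\nu,E}[s]$ be the least $\ell(S)$ over sets $S$ below $\nu$ that are available in epoch $E$ and give $\nu$ the score $s$. Leaf tables are immediate. If $\nu$ has children $\nu_1,\nu_2$, then
\[
I_{\nu,E}[s]=\min_{\phi(s_1+s_2)=s}\big(I_{\nu_1,E}[s_1]+I_{\nu_2,E}[s_2]\big),
\]
where a child's table is taken in the epoch containing $E$. The recurrence is valid because addition preserves the lexicographic order. All tables take $\tilde O(n|\Gamma|^2)=\tilde O(n\epsilon^{-2})$ time. Choose the largest $s$ for which some $I_{\mathrm{root},\{R\}}[s]+(R,0)$ is admissible, take the least such pair, and backtrack. This gives a feasible set of largest key.

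\emph{A pass with target $t\in\Gamma$.}
Let $J_{\nu,E}[s]$ be the least $\ell(S)+(R,0)$ over stages $R\in E$ and sets $S$ that satisfy two conditions. First, $S$ lies outside the subtree of $\nu$ and is available at $R$. Second, the root has score at least $t$ when $\nu$ is assigned score $s$ and the remaining leaves are scored according to $S$.

At the root, $J_{\mathrm{root},\{R\}}[s]$ is $(R,0)$ if $s\ge t$ and $\infty$ otherwise. If $\nu$ has parent $\pi$ and sibling $\nu'$, then
\[
J_{\nu,E}[s]=\min_{E'\subseteq E,\ s'\in\Gamma}
\big(I_{\nu',E'}[s']+J_{\pi,E'}[\phi(s+s')]\big),
\]
where $E'$ ranges over epochs of $\pi$. Each epoch of $\pi$ is used once per child, so a pass takes $\tilde O(n\epsilon^{-2})$ time.

Let $E_i$ be the epoch of leaf $i$ in which $i$ is available. The pass provides, for every $i$ and $v$, the pairs
\begin{align*}
A_i(t)&=\min_E J_{i,E}[0],\\
B_i(t,v)&=J_{i,E_i}[\phi(v)]+(r_i,-v).
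\end{align*}
Each is the least $(c(S),-v(S))$ subject to $\Phi(S)\ge t$. For $A_i$ the sets exclude $i$. For $B_i$ they include $i$ with bid $(r_i,v)$.

\emph{Payments.}
Let $t_i$ be the largest $t\in\Gamma$ for which $A_i(t)$ is admissible, so that $M_i^-=(t_i,-A_i(t_i))$. Let $t_i^+$ be its successor in $\Gamma$. Then $M_i^+(r_i,v)\ge M_i^-$ holds exactly when
\[
B_i(t_i^+,v)\text{ is admissible}\quad\text{or}\quad B_i(t_i,v)\le A_i(t_i).
\]
The first alternative is omitted if $t_i$ has no successor. After the passes for $t_i$ and $t_i^+$, binary search over $v$ finds $\theta_i(r_i)$ in $\tilde O(1)$ time.

It remains to count the passes. Let $S$ be the winner set. At most $\epsilon^{-1/2}$ winners have $v_i>\sqrt\epsilon\,v(S)$. For each of them, binary search over $\Gamma$ finds $t_i$ in $\tilde O(1)$ passes. For every other winner, (\ref{eq:score}) gives
\[
\Phi(S)\ge t_i\ge\Phi(S\setminus\{i\})\ge(1-2\sqrt\epsilon)\Phi(S).
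\]
Consecutive positive elements of $\Gamma$ have ratio at least $1+2^{-q-1}$. This interval thus contains $O(1+2^q\sqrt\epsilon)=\tilde O(\epsilon^{-1/2})$ elements. Passes for these elements and their successors serve all the remaining winners. The total time is $\tilde O(n\epsilon^{-5/2})$. \qed

\section{Proof of Lemma~\ref{lem:round}}
\label{app:round}

We use two standard facts about independent Bernoulli variables $X_j$ with means $x_j$ \cite{BLM}. By the Efron--Stein inequality, a function that changes by at most $b_j$ when $X_j$ is flipped has variance at most $\sum_jx_j(1-x_j)b_j^2$. By Harris's inequality, a nondecreasing function and a nonincreasing function have covariance at most $0$.

\noindent\emph{Proof:}
We construct a random fractional allocation whose mean nearly matches $Ty$. We then express the difference through other points of $\mathcal P$, whose weight is bounded by $\mu$. The construction is used only in the analysis.

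\emph{Step 1: a row for unused blocks.}
Ignore bidders with $x_i=0$, whose rows are zero in every matrix below. Add a row $0$ with $y_{0k}=1-\sum_{i\in\mathcal B}y_{ik}$, so that every column sums to $1$. Let $s$ be the sum of row $0$. The constraints of $P(G,R)$ give
\begin{equation}
\label{eq:slack}
s\ge\epsilon C,\qquad N-r(G)\le s+(1-\epsilon)C\le s/\epsilon .
\end{equation}
Let $u_i$ be the mean of row $i$. Thus $u_0=s/N$, and $u_i=r_ix_i/N$ for bidders. Let $X_i$ indicate that $i\in S$, and put $X_0=x_0=1$.

\emph{Step 2: contention.}
Given $X$, draw independent clocks $\tau_{ik}\in[0,1]\cup\{\infty\}$ with
\[
\Pr[\tau_{ik}\le t\mid X]=X_i\,\frac{1-e^{-ty_{ik}}}{x_i},\qquad 0\le t\le1 .
\]
This is possible because $y_{ik}\le x_i$. Given $X$, let $g_{ik}$ be the probability that $\tau_{ik}$ is finite and is the smallest clock in column $k$. Let $f_k$ be the probability that all clocks in that column are infinite. Then
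\[
f_k+\sum_{i\ge0}g_{ik}=1,\qquad g_{ik}\le X_iy_{ik}/x_i .
\]
Unconditionally, the clocks in a column are independent exponentials of total rate $1$, cut off at time $1$. Hence
\[
\E[g_{ik}]=\beta y_{ik},\qquad \E[f_k]=1/e .
\]
Switching $X_j$ from $0$ to $1$ adds a finite clock to column $k$ with probability at most $y_{jk}/x_j$. It therefore lowers $f_k$, and each $g_{ik}$ with $i\ne j$, by an amount in $[0,y_{jk}/x_j]$.

Define the free capacity $F=\sum_kf_k$ and the deficits
\begin{align*}
d_i&=r_iX_i-\sum_kg_{ik}\ \ge0\qquad(i\in\mathcal B),\\
d_0&=N-r(S)-\sum_kg_{0k}.
\end{align*}
They satisfy $\sum_{i\ge0}d_i=F$. Moreover, $\E[F]=N/e$, and $\E[d_i]=Nu_i/e$ for all $i\ge0$.

For a bidder $i$, the deficit $d_i$ vanishes when $X_i=0$. Given $X_i=1$, it is nondecreasing in the other variables, while $f_k$ is nonincreasing. Harris's inequality and $\E[f_k\mid X_i=1]\le1/e$ give
\begin{equation}
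\label{eq:harris}
\E[d_if_k]\le Nu_i/e^2\qquad(i\in\mathcal B).
\end{equation}

\emph{Step 3: concentration.}
Let $\mathcal E$ be the event that each of $r(S)$, $F$ and $d_0$ is within $\Delta=\eta\epsilon C/e$ of its mean. Put $p=\Pr[\neg\mathcal E]$, and put $p_i=\Pr[\neg\mathcal E\mid X_i=1]$ for $i\in L$. We claim that
\begin{equation}
\label{eq:bad}
p,\ p_i\le\eta\epsilon/e .
\end{equation}
If $C=0$, there are no light bidders and $\mathcal E$ is certain. Otherwise, each of the three quantities changes by at most $r_j$ when $X_j$ is flipped. For $d_0$ this holds because its two varying terms move in opposite directions. Each variance is thus at most $\sum_{j\in L}x_jr_j^2\le C^2/K$. Conditioning on $X_i=1$ preserves this bound and shifts each mean by at most $C/K$. In either case, the mean squared deviation from the unconditional mean is at most $2C^2/K$. Markov's inequality and a union bound give
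\[
p,\ p_i\le\frac{6C^2}{K\Delta^2}=\frac{6e^2\eta\epsilon}{125}\le\frac{\eta\epsilon}{e}.
\]

On $\mathcal E$ we have $r(S)\le r(G)+C=N-R$, so $S$ is feasible. By (\ref{eq:slack}), we also have
\begin{equation}
\label{eq:good}
F\ge(1-\eta)N/e,\qquad 0\le d_0\le(1+\eta)s/e .
\end{equation}

\emph{Step 4: filling the deficits.}
On $\mathcal E$, set
\[
z_{ik}=g_{ik}+d_if_k/F\qquad(i\ge0).
\]
Outside $\mathcal E$, set $z_{ik}=r_i/N$ for $i\in G$, $z_{ik}=0$ for $i\in L$, and $z_{0k}=1-r(G)/N$. In both cases $z\ge0$ and all columns sum to $1$. The bidder rows form a point of the transportation polytope for the winner set $S$ or $G$, respectively. That polytope is integral, so $Y\ge\ip wz$, where inner products omit row $0$. It suffices to prove $\ip w{\bar z}\ge(1-\eta)\mu$ for $\bar z=\E[z]$.

The term $g_{ik}$ contributes at most $\beta y_{ik}$ to $\bar z_{ik}$. By (\ref{eq:good}), together with (\ref{eq:harris}) for bidder rows, the term $d_if_k/F$ contributes at most $\frac{1+\eta}{1-\eta}\,u_i/e$. Outside $\mathcal E$, (\ref{eq:slack}) gives $z_{ik}\le u_i/\epsilon$, so by (\ref{eq:bad}) this case contributes at most $\eta u_i/e$. Since $\frac{1+\eta}{1-\eta}+\eta\le\frac1{1-3\eta}$, the matrix
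\[
h=\beta y+\tfrac1e\,Uy-(1-3\eta)\bar z
\]
is nonnegative. All columns of $h$, and hence of $Uh$, sum to $3\eta$.

Row $i$ of $\bar z$ has mean $u_i$ for $i\in G$, mean $(1-p_i)u_i$ for $i\in L$, and mean at least $u_0$ for $i=0$. Therefore, entrywise,
\begin{equation}
\label{eq:rows}
0\le Uh=Uy-(1-3\eta)U\bar z\le4\eta\,Uy .
\end{equation}
For $i\in L$, the bound $g_{ik}\le X_iy_{ik}/x_i$ gives $\bar z_{ik}\ge(\beta-p_i)y_{ik}$. Using $u_i\le x_i/K$ and $p_i+1/K\le\eta$, we obtain
\begin{equation}
\label{eq:entries}
h_{ik}\le(3\eta+p_i)y_{ik}+u_i\le4\eta x_i\qquad(i\in L).
\end{equation}

\emph{Step 5: absorbing the difference.}
Put $\gamma=1-\alpha/\beta\in[\epsilon,2\epsilon]$ and $\sigma=1-(1-\gamma)(1-3\eta)$. Then $\epsilon\le\sigma<1$ and $4\eta/(\beta\sigma)\le2/3$. Define
\[
y'=Uy+\frac{h-Uh}{\beta\sigma},\qquad y''=\frac{Uy-U\bar z}{\eta}.
\]

The matrix $y'$ has the same row sums as $y$, and its columns sum to $1$. It is nonnegative by (\ref{eq:rows}) and $h\ge0$. In particular, $y'_{ik}\le1=x_i$ for $i\in G$. For $i\in L$, (\ref{eq:entries}) gives $y'_{ik}\le x_i/K+2x_i/3\le x_i$. So the bidder rows of $y'$ form a point of $P(G,R)$.

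The rows of $y''$ in $G$ are zero, and row $i\in L$ is constant with entries $(p_i/\eta)u_i\in[0,u_i]$. The plan $(\emptyset,R)$ has capacity at least $C$, and all bidders in $L$ are light for it. So the bidder rows of $y''$ form a point of $P(\emptyset,R)$, and $Ty''=y''$.

The definitions of $h$ and $y'$ give
\begin{align*}
Ty&=(1-\sigma)\bar z+(1-\gamma)h+\gamma Uy,\\
\sigma Ty'&=\sigma Uy+(1-\gamma)(h-Uh).
\end{align*}
Subtract these equations, and use $\sigma-\gamma=3\eta(1-\gamma)$ and the equality in (\ref{eq:rows}). The result is
\[
Ty=\sigma Ty'+(1-\sigma)\big(\bar z+\eta Ty''\big).
\]
Take inner products with $w$. By the maximality of $\mu$,
\[
\mu\le\sigma\mu+(1-\sigma)\big(\ip w{\bar z}+\eta\mu\big).
\]
Hence $\ip w{\bar z}\ge(1-\eta)\mu$. \qed

\end{document}
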